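# Global Stackelberg–Nash controllability for the Stefan problem with followers who anticipate the interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional one-phase Stefan problem for the heat equation, controlled by a leader and by $N$ followers who take into account the effect of their controls on the free boundary. The interface is confined to a given interval, away from the control and observation regions. We assume that the targets decay exponentially at the final time. We also assume a rank condition, which for two followers observing intervals reduces to the usual intersection conditions. For every time horizon, every initial temperature in $H^1_0$, targets of any size and all positive cost weights, we find a leader control and a strict Nash equilibrium that bring the temperature to zero and the interface to a prescribed position. If the rank is $N$ and the weights exceed a threshold independent of the data, the leader can also exclude every other equilibrium. The leader makes the followers' controls globally optimal by steering their adjoint states near the interface.

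## 1. Introduction

When a solid melts or a liquid freezes, the region in which heat diffuses is itself an unknown. The Stefan problem models this by coupling the heat equation with a law of motion for the interface. We consider it with $N+1$ localized sources:

$$
\begin{cases}
y_t-y_{xx}=f\mathbf 1_{\mathcal O}+\sum_{i=1}^N v_i\mathbf 1_{\mathcal O_i}&\text{in }Q_\ell=\{0<x<\ell(t),\ 0<t<T\},\\
y(0,t)=y(\ell(t),t)=0,\quad \beta\ell'(t)=-y_x(\ell(t),t)&\text{in }(0,T),\\
y(\cdot,0)=y_0&\text{in }(0,\ell_0).
\end{cases}\tag{1.1}
$$

Here $T,\beta>0$ and $0<\ell^*<\ell_0<B$. A *state* is a solution $(y,\ell)$ with

$$
\ell\in\mathcal F=\{\ell\in H^1(0,T):\ \ell(0)=\ell_0,\ \ell^*<\ell<B\text{ on }[0,T]\},
$$
$$
y\in X(Q_\ell)=\{y:\ y,y_t,y_{xx}\in L^2(Q_\ell),\ y_x\in L^\infty_tL^2_x\}.
$$

Given controls have at most one state, and the controls that have one form an open set (Lemma 2.2).

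With a single control, local null controllability was proved in [12], and local exact controllability to trajectories in [4]. The flatness method was used in [8, 6] to steer the system to steady states.

In the multi-objective problem the controls have different tasks.

- The **leader** $f\in L^2(\mathcal O\times(0,T))$ must bring the system to rest at time $T$, with the interface at a prescribed point.
- The **follower** $v_i\in L^2(\mathcal O_i\times(0,T))$ wants to minimize

$$
J_i(f;v)=\frac12\iint_{\mathcal O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\iint_{\mathcal O_i\times(0,T)}|v_i|^2 .\tag{1.2}
$$

We put $J_i=+\infty$ if $(f,v)$ has no state.

**Definition 1.1.** A profile $v=(v_1,\dots,v_N)$ is a *Nash equilibrium* for $f$ if $(f,v)$ has a state and $J_i(f;v)\le J_i(f;\hat v_i,v_{-i})$ for all $i$ and all $\hat v_i$. Here $v_{-i}$ lists the controls of the other followers.

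In this definition a follower who deviates changes the interface as well as the temperature.

Throughout, $\mathcal O$ is a nonempty open interval and $\mathcal O_i,\mathcal O_{i,d}$ are nonempty open sets. All of them lie in $(0,b_0)$ for some $b_0<\ell^*$. Write

$$
\mathbf e=(\mathbf 1_{\mathcal O_{i,d}})_{i=1}^N,\qquad \mathbf g=(y_{i,d}\mathbf 1_{\mathcal O_{i,d}})_{i=1}^N .
$$

Our geometric assumption is the following.

**(G)** There are nonempty open intervals $\omega_1,\dots,\omega_K\subset\mathcal O$ on which $\mathbf e$ takes constant, linearly independent values $e_1,\dots,e_K$, and $\mathbf e(x)\in V:=\operatorname{span}(e_1,\dots,e_K)$ for almost every $x$.

For $N=1$ this says that $\mathcal O$ meets $\mathcal O_{1,d}$. For $N=2$ and intervals $\mathcal O_{i,d}$, it says that both intervals meet $\mathcal O$ and that one of the two configurations of [2, 5] occurs:

- (G1) $\mathcal O_{1,d}=\mathcal O_{2,d}$, and then $V=\mathbb R(1,1)$;
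- (G2) $\mathcal O\cap\mathcal O_{1,d}\ne\mathcal O\cap\mathcal O_{2,d}$, and then $V=\mathbb R^2$.

**Theorem 1.1.** *Assume (G). Let $\ell_1\in(\ell^*,B)$ and $\mu_1,\dots,\mu_N>0$ be arbitrary. There is $S>0$ such that the following holds with $\rho(t)=e^{S/(T-t)}$. For every $y_0\in H^1_0(0,\ell_0)$ and all targets with $\rho\,\mathbf g\in L^2$, there are controls $f,v$ whose state satisfies*

$$
y(\cdot,T)=0,\qquad \ell(T)=\ell_1,\tag{1.3}
$$

*and such that, for every $i$ and every $\hat v_i\in L^2(\mathcal O_i\times(0,T))$,*

$$
J_i(f;\hat v_i,v_{-i})\ge J_i(f;v)+\frac{\mu_i}4\|\hat v_i-v_i\|_{L^2}^2.\tag{1.4}
$$

For $N=1$, inequality (1.4) makes $v$ the unique best response. For several followers we have the following complement.

**Theorem 1.2.** *There is $\mu_0$, depending only on $T,\beta,b_0,\ell^*,B,N$, with the following property. Suppose in Theorem 1.1 that all $\mu_i\ge\mu_0$ and that $\mathbf g$ takes values in $V$. Then $f$ can be chosen so that $v$ is the only Nash equilibrium for $f$.*

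The condition on $\mathbf g$ is automatic when $K=N$, in particular under (G2). Under (G1) it means $y_{1,d}=y_{2,d}$.

Hierarchical control of partial differential equations goes back to Lions [17] and Díaz and Lions [7]. Exact controllability in this setting was first obtained in [3], and the configuration (G2) was introduced in [2]. For nonlinear equations, the usual method finds a critical point of the followers' costs and then takes the weights large to obtain convexity; see [3, 16, 18].

The closest work is that of de Carvalho, Silva, de Sousa-Neto and Vieira [5], who introduced the Stackelberg–Nash problem for (1.1). For $N=2$, under (G1) or (G2), they obtain $y(\cdot,T)=0$ when the initial datum and the targets are small and the weights are large. Their followers optimize with the curve $\ell$ held fixed, which makes the costs quadratic. They also allow a potential in the equation, which we do not.

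Theorem 1.1 needs neither small data nor large weights, and it prescribes the final interface. It concerns the game in which the interface responds to the followers, where the costs have no reason to be convex. The proof has three steps.

#### Step 1. The optimality system

For a source $\Gamma$ supported away from the interface, we construct a solution $\phi=\mathcal A_\ell\Gamma$ of

$$
-\phi_t-\phi_{xx}=\Gamma\ \text{ in }Q_\ell,\qquad \phi(0,t)=0,\qquad \phi_t(\ell(t),t)=0,\qquad\phi(\cdot,T)=0.\tag{1.5}
$$

The condition $\phi_t=0$ on the interface replaces the condition $\phi=0$ of the frozen game. Every equilibrium satisfies

$$
\mu_iv_i=-\mathcal A_\ell\Gamma^y_i\ \text{ in }\mathcal O_i\times(0,T),\qquad \Gamma^y:=y\,\mathbf e-\mathbf g.\tag{1.6}
$$

Suppose for a moment that $\phi=\mathcal A_\ell\Gamma_i^y$ extends across the interface as a solution. A deviation that moves the interface to $\hat\ell$ then changes $J_i$ by nonnegative quadratic terms plus $\beta\int_0^T\int_{\ell}^{\hat\ell}\phi_t\,dx\,dt$. The last term is nonnegative if $\phi_t$ increases with $x$.

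#### Step 2. Controllability of the optimality system

We show that the leader can achieve (1.3) and (1.6) while prescribing the state approximately near the interface. It can do the same for the component in $V$ of the vector of adjoint states. Approximate control of a state and an adjoint state at a boundary was used by Ervedoza, Lissy and Privat [10] to insensitize a cost with respect to domain variations.

#### Step 3. From critical points to equilibria

If $V=\mathbb R^N$, the leader makes all adjoint states small near the interface. Otherwise a part of them is beyond its reach. It then adds to all of them a large function whose time derivative increases with $x$. The errors are handled by a Lipschitz estimate for the interface that holds for deviations of every size.

Section 2 carries out Step 1. Section 3 gives a reference trajectory and the Lipschitz estimate. Section 4 treats the linearized system, and Section 5 proves the theorems. Section 6 contains comments, and the Appendix proves two auxiliary lemmas.

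## 2. The optimality system

Let $b<b'$ divide $(b_0,\ell^*)$ into three equal parts. Put $\Omega=(0,b)$ and $\Omega_T=\Omega\times(0,T)$. From now on a *state* may have any right-hand side $F\in L^2(\Omega_T)$, always with the initial datum $y_0$. Temperatures and sources are extended by zero.

We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_{(t)}$ for the same norms restricted to times in $(t,T)$. The heat kernel is $E(x,t)$. A constant is *structural* if it depends only on $T,\beta,b_0,\ell^*,B,N$. Unless stated otherwise, $C$ is structural.

The substitution $x\mapsto x\ell(t)$ identifies $X(Q_\ell)$ with $L^2(0,T;H^2(0,1))\cap H^1(0,T;L^2(0,1))$. This gives the following standard facts.

- Elements of $X(Q_\ell)$ are continuous up to the boundary, and $\sup_x|y_x|\in L^4(0,T)$.
- The embedding in $L^2(Q_\ell)$ and the trace $y\mapsto y_x(\ell(\cdot),\cdot)\in L^2(0,T)$ are compact.
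- The forward and backward Dirichlet problems are well posed in $X(Q_\ell)$ for $L^2$ sources and compatible $H^1$ data, with constants depending on $\|\ell'\|$. The estimate follows by multiplying the transformed equation by the second space derivative and using Gronwall's lemma.

Let $X_0(Q_\ell)$ be the subspace of functions that vanish at $t=0$ and on the lateral boundary.

Fix a smooth $\kappa$, equal to $0$ on $[0,b]$ and to $1$ on $[b',\infty)$. For small $r\in H^1(0,T)$, the map $x\mapsto x+\kappa(x)r(t)$ sends $Q_\ell$ onto $Q_{\ell+r}$. It pulls $\partial_t\pm\partial_x^2$ back to $\partial_t\pm\partial_x^2+\mathcal B^\pm(r)$, where

$$
\mathcal B^\pm(r)z=-\frac{\kappa r'}{j}z_x\pm\Big(\frac1j\Big(\frac{z_x}j\Big)_x-z_{xx}\Big),\qquad j=1+\kappa'r .
$$

On any time interval,

$$
\|(\mathcal B^\pm(r)-\mathcal B^\pm(\tilde r))z\|\le C\big(\|r-\tilde r\|_\infty+\|r'-\tilde r'\|\big)\big(\|z_x\|_{L^\infty L^2}+\|z_{xx}\|\big).\tag{2.1}
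$$

### 2.1. The difference of two states

Let $(y,\ell)$ and $(\hat y,\hat\ell)$ be states with right-hand sides $F$ and $F+w$. Put

$$
Z=\hat y-y,\qquad h=\hat\ell-\ell,\qquad \chi=\mathbf 1_{\{x<\hat\ell\}}-\mathbf 1_{\{x<\ell\}},\qquad u=\int_0^tZ\,d\tau .
$$

The *gap* is the closed region between the two interfaces. The Stefan condition gives $(Z+\beta\chi)_t-Z_{xx}=w$ in the sense of distributions on $(0,\infty)\times(0,T)$. Hence

$$
\iint Z(-\Phi_t-\Phi_{xx})=\iint w\Phi+\beta\iint\chi\Phi_t\tag{2.2}
$$

whenever $\Phi,\Phi_t,\Phi_{xx}\in L^2((0,B)\times(0,T))$ and $\Phi$ vanishes at $x=0$ and at $t=T$. Integration in time gives

$$
u_t-u_{xx}=-\beta\chi+\int_0^tw\,d\tau,\qquad u(0,t)=u(x,0)=0.\tag{2.3}
$$

Multiplying (2.3) by $u_t=Z$, we get

$$
\|Z\|\le\beta\|\chi\|+T\|w\|\le C(\|h\|_\infty^{1/2}+\|w\|).\tag{2.4}
$$

We also use the Baiocchi–Duvaut transform [9]. Let $m=0$ for $x\ge\ell(t)$ and

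$$
m(x,t)=\int_x^{\ell(t)}(x'-x)\big(\beta+y(x',t)\big)\,dx'\qquad\text{for } b\le x\le\ell(t).
$$

Define $\hat m$ in the same way. Differentiation gives $m_t=y$. Therefore, for $x\ge b$,

$$
m_t-m_{xx}=-\beta\mathbf 1_{\{x<\ell\}},\qquad u=\hat m-m.\tag{2.5}
$$

**Lemma 2.1.** *Suppose that $|Z|\le\beta/2$ on the gap for $t\le t_*$. Then, for $t\le t_*$ and $x\ge b'$,*

$$
|u(x,t)|+h(t)^2\le Ct^4\|w\|.
$$

*Proof.* On the gap, $u=\hat m\ge\frac\beta4(\hat\ell-x)^2$ if $h>0$, and $u=-m\le-\frac\beta4(\ell-x)^2$ if $h<0$. Thus $u\chi\ge0$. By (2.3) and the maximum principle,

$$
|u(x,t)|\le\int_0^t\!\!\int_\Omega E(x-x',t-\tau)\Big|\int_0^\tau w(x',\tau')\,d\tau'\Big|\,dx'\,d\tau .
$$

For $x\ge b'$ the kernel is at most $Ct^4$, which gives the bound on $u$. Evaluating $u$ at the left end of the gap gives the bound on $h$. ∎

**Lemma 2.2.** *Each $F\in L^2(\Omega_T)$ has at most one state. The set of $F$ that have a state is open, and on it the map $F\mapsto\ell\in H^1(0,T)$ is locally Lipschitz.*

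The proof is in Appendix A.

### 2.2. The adjoint state

Let $\ell\in\mathcal F$ and $\Gamma\in L^2(\Omega_T)$. Let $\Phi^0$ solve $-\Phi^0_t-\Phi^0_{xx}=\Gamma$ on the half-line, with $\Phi^0=0$ at $x=0$ and at $t=T$. By the heat kernel formula, each derivative of $\Phi^0$ at $(x,t)$ is bounded by $C\|\Gamma\|_{(t)}$ for $x\ge(b+b')/2$. Taking $\Phi=\Phi^0$ in (2.2), with $\Gamma$ arbitrary, yields

$$
\|Z\|_{L^2(\Omega_T)}\le C(\|w\|+\|h\|_\infty).\tag{2.6}
$$

Let $P\in X(Q_\ell)$ solve

$$
P_t+P_{xx}=0,\qquad P(0,t)=0,\qquad P(\ell(t),t)=-\Phi^0_t(\ell(t),t),\qquad P(\cdot,T)=0,
$$

and define

$$
\mathcal A_\ell\Gamma=\Phi^0-x\int_t^TP_x(0,\tau)\,d\tau-\int_0^x(x-x')P(x',t)\,dx' .
$$

The function $\phi=\mathcal A_\ell\Gamma\in X(Q_\ell)$ satisfies $\phi_t=\Phi^0_t+P$ and $\phi_{xx}=\Phi^0_{xx}-P$. It therefore solves (1.5). In $\Omega_T$ it equals $\Phi^0-\int_t^TP\,d\tau$. We need four properties.

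**(A1)** By the maximum principle, $|P(x,t)|\le C\|\Gamma\|_{(t)}$. Hence $\|\phi(\cdot,t)\|_{L^2(\Omega)}\le C\|\Gamma\|_{(t)}$, and $|\phi_t|\le C\|\Gamma\|$ for $x\ge b'$. These bounds are uniform in $\ell\in\mathcal F$.

**(A2)** If $\ell$ is constant on $[t,T]$, then on this interval $\phi$ is the solution with homogeneous Dirichlet conditions.

**(A3)** If $\varphi\in C_c^\infty(\Omega_T)$, then $\mathcal A_\ell(-\varphi_t-\varphi_{xx})=\varphi$ for every $\ell$. Indeed, $\Phi^0=\varphi$ and $P=0$.

**(A4)** For small $r\in H^1_0(0,T)$, let $P_r$ be the pull-back to $Q_\ell$ of the function $P$ associated with $\ell+r$. It solves $(\partial_t+\partial_x^2+\mathcal B^+(r))P_r=0$ with boundary value $-\Phi_t^0(\ell+r,t)$. We subtract two such problems and use (2.1) and the Dirichlet estimate on $(t,T)$. This gives, with a constant depending on $\ell$,

$$
\|P_r-P_{\tilde r}\|_{X,(t)}+\|\mathbf 1_\Omega(\mathcal A_{\ell+r}-\mathcal A_{\ell+\tilde r})\Gamma\|_{(t)}\le C_\ell\|r'-\tilde r'\|_{(t)}\|\Gamma\|_{(t)}.
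$$

### 2.3. The variation of the costs

For two states as in Section 2.1, set

$$
R(\Gamma)=\iint(\Gamma Z-w\,\mathcal A_\ell\Gamma).
$$

By (2.2) and (A3),

$$
R(-\varphi_t-\varphi_{xx})=0\qquad\text{for }\varphi\in C_c^\infty(\Omega_T).\tag{2.7}
$$

Suppose that the states come from $(f,v)$ and $(f,\hat v)$. With $w_i=\hat v_i-v_i$ and $w=\sum_iw_i$, expanding the squares gives

$$
J_i(f;\hat v)-J_i(f;v)=\iint\big(w\,\mathcal A_\ell\Gamma_i^y+\mu_iv_iw_i\big)+R(\Gamma^y_i)+\frac12\|Z\mathbf 1_{\mathcal O_{i,d}}\|^2+\frac{\mu_i}2\|w_i\|^2.\tag{2.8}
$$

**Lemma 2.3.** *Let $\Theta$ be a smooth solution of $\Theta_t+\Theta_{xx}=0$ in $[0,B]\times[0,T]$ with $\Theta(\cdot,T)=0$. Put $\phi=\mathcal A_\ell\Gamma$, $\pi=\phi_t-\Theta_t$, $n(t)=\Theta_t(\ell(t),t)$ and*

$$
\Lambda(t)=|n'(t)|+\sup_{\ell^*\le x<\ell(t)}\frac{|\pi(x,t)-\pi(\ell(t),t)|}{\ell(t)-x}.
$$

*Then $\Lambda\in L^2(0,T)$ and*

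$$
\Big|R(\Gamma)-\beta\iint\chi\,(\Theta_t-n)\Big|\le C(\|w\|+\|h\|_\infty)\,\|\Lambda h\|.
$$

*Proof.* We have $\Lambda\in L^2$ because $P\in X(Q_\ell)$ and $\ell\in H^1$. Let $\theta_0(t)$ and $\theta_1(t)$ be the values of $\phi-\Theta$ and $(\phi-\Theta)_x$ on the interface. There $\pi=-n$ and $(\phi-\Theta)_{xx}=n$, so

$$
\theta_0'=-n+\ell'\theta_1,\qquad \theta_1'=\pi_x(\ell,t)+\ell'n.
$$

Write $d=x-\ell(t)$ and define

$$
\Phi=\begin{cases}\phi,&d\le0,\\ \Theta+\theta_0+\theta_1d+\frac12nd^2,&d>0,\end{cases}
\qquad
D=\begin{cases}\pi(x,t)-\pi(\ell,t),&d\le 0,\\ \pi_x(\ell,t)\,d+\frac12n'd^2,&d>0.\end{cases}
$$

Both $\Phi$ and $\Phi_x$ are continuous across the interface, so $\Phi$ is admissible in (2.2). Direct differentiation gives

$$
\Phi_t=\Theta_t-n+D\quad(x\ge\ell^*),\qquad \Phi_t+\Phi_{xx}=D\quad(d>0).
$$

Thus (2.2) becomes

$$
R(\Gamma)-\beta\iint\chi(\Theta_t-n)=\beta\iint\chi D+\iint_{\{d>0\}}ZD .
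$$

Both integrands on the right vanish outside the gap. On the gap, $|D|\le C\Lambda|h|$, so $\|\chi D\|\le C\|h\|_\infty^{1/2}\|\Lambda h\|$. The Cauchy–Schwarz inequality, (2.4) and $|h|\le B$ finish the proof. ∎

Now let $v$ be a Nash equilibrium and replace $v_i$ by $v_i+\tau w_i$. By Lemma 2.2, a state exists for small $|\tau|$ and $\|h\|_\infty=O(\tau)$. By (2.6) and Lemma 2.3 with $\Theta=0$, the last three terms of (2.8) are $O(\tau^2)$. The linear term must therefore vanish. This proves (1.6) for every Nash equilibrium.

## 3. Reference trajectory and stability of the interface

The first lemma brings the system to rest in a short time, using a source spread over $\Omega$. It is proved in Appendix B.

**Lemma 3.1.** *There are structural constants $c_0,C_0>0$, with $2c_0T\le\ell^*-b'$, such that the following holds. For every $y_0$ and every sufficiently small $t_1\in(0,T/4)$, there is a state $(\bar y,\bar\ell)$, with some right-hand side $\bar F\in L^2(\Omega_T)$, such that*

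- *$\bar y=0$ and $\bar\ell=\ell_1$ for $t\ge t_1$;*
- *$|\bar\ell'(t)|\le C_0/t$;*
- *$|\bar y|\le\beta/16$ for $0\le\bar\ell(t)-x\le2c_0t$.*

It is essential that $c_0$ and $C_0$ do not depend on $y_0$ or $t_1$.

**Proposition 3.2.** *Let $(y,\ell)$ be a state such that*

$$
\|\ell'-\bar\ell'\|\le1,\qquad |y|\le\beta/8\quad\text{for }0\le\ell(t)-x\le2c_0t.\tag{3.1}
$$

*Then every other state satisfies $|h(t)|\le Ct\|w\|$ on $[0,T]$, with a structural constant $C$.*

*Proof.* Let $\delta>0$ be a small structural constant, fixed below. If $t\|w\|>\delta$, then $|h(t)|\le B\le B\delta^{-1}t\|w\|$. It is therefore enough to work on an interval $[0,t_*]$ with $t_*\|w\|\le\delta$. Put $x_t=\ell(t)-c_0t$.

*A bound on $\hat y$ near the interface.* The maximum of $|Z(\cdot,t)|$ on the gap is continuous in $t$ and vanishes at $t=0$. Let $[0,t_2]\subset[0,t_*]$ be the largest initial interval on which it is at most $\beta/2$. For $t\le t_2$ and small $\delta$, Lemma 2.1 gives

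$$
|u|\le C\delta t^3\quad(x\ge b'),\qquad |h(t)|\le c_0t/2 .
$$

By (3.1) and Lemma 3.1, $|\ell(t)-\ell(\tau)|\le C((t-\tau)/t)^{1/2}$ for $t/2\le\tau\le t$. Let $\varrho=c_1t^{3/2}$ with a small structural $c_1$. Then the cylinder

$$
(x_t-\varrho,x_t+\varrho)\times(t-\varrho^2,t]
$$

lies in $\{x\ge b'\}$ and does not meet the gap. The function $u$ solves the heat equation there, and the interior derivative estimate gives

$$
|Z(x_t,t)|=|u_t(x_t,t)|\le C\varrho^{-2}\delta t^3\le\beta/8
$$

for small $\delta$. Thus $|\hat y(x_t,t)|\le\beta/4$.

The region $x_t\le x\le\hat\ell(t)$ reduces to a point at $t=0$. The maximum principle gives $|\hat y|\le\beta/4$ in this region for $t\le t_2$. Hence $|Z|\le\beta/4$ on the gap, and so $t_2=t_*$.

*Comparison with translates.* Let $\alpha(t)=At^2\|w\|$ and $m^\pm(x,t)=m(x\mp\alpha(t),t)$. We require $A\delta\le c_0/2$, so that $\alpha\le c_0t/2$. By (3.1),

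$$
-m_x\ge\tfrac78\beta(\ell-x)_+\qquad\text{for }x\ge\ell-2c_0t .
$$

In $\{x\ge x_t\}$ the functions $m^\pm$ and $\hat m$ are nonnegative. Their positivity sets are $\{x<\ell\pm\alpha\}$ and $\{x<\hat\ell\}$. Since $\alpha'\ge0$, (2.5) gives

$$
m^+_t-m^+_{xx}\ge-\beta\mathbf 1_{\{m^+>0\}},\qquad m^-_t-m^-_{xx}\le-\beta\mathbf 1_{\{m^->0\}},\qquad \hat m_t-\hat m_{xx}=-\beta\mathbf 1_{\{\hat m>0\}}.
$$

At $x=x_t$, both $m^+-m$ and $m-m^-$ are at least $\frac14\beta c_0At^3\|w\|$. By Lemma 2.1, a structural choice of $A$ gives $m^-\le\hat m\le m^+$ on this curve. We now fix $\delta$.

On the set where $\hat m>m^+$ we have $\hat m>0$, so $\hat m-m^+$ is a subsolution of the heat equation there. By the maximum principle this set is empty. In the same way $m^-\le\hat m$. Comparing the positivity sets, we get $|h|\le\alpha\le ATt\|w\|$. ∎

## 4. Carleman estimate and the linearized system

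In this section and in Section 5.1, constants need not be structural. Put $\mathbf a=(\mu_i^{-1}\mathbf 1_{\mathcal O_i})_{i=1}^N$.

We recall the estimate of Fursikov and Imanuvilov [13], in the form of [11, Lemma 1.3]. Let $\omega\Subset I$ be bounded open intervals. Let $\eta\in C^\infty(\bar I)$ be positive in $I$, vanish on $\partial I$, have maximum $1$, and have no critical point outside $\omega$. For $t'<t<t''$ set

$$
\sigma=\frac{e^{4\lambda}-e^{\lambda(2+\eta)}}{(t-t')(t''-t)},\qquad \xi=\frac{e^{\lambda(2+\eta)}}{(t-t')(t''-t)}.
$$

For each large $\lambda$ there are $s_0$ and $C$ such that, for $s\ge s_0$ and for either sign,

$$
\begin{aligned}
&\iint e^{-2s\sigma}\Big(\frac{|\psi_t|^2+|\psi_{xx}|^2}{s\xi}+s\xi|\psi_x|^2+(s\xi)^3|\psi|^2\Big)\\
&\qquad\le C\iint e^{-2s\sigma}|\psi_t\pm\psi_{xx}|^2+C\iint_{\omega\times(t',t'')}e^{-2s\sigma}(s\xi)^3|\psi|^2 .
\end{aligned}\tag{4.1}
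$$

This holds for all $\psi$ with $\psi,\psi_t,\psi_{xx}\in L^2(I\times(t',t''))$ that vanish on the lateral boundary.

### 4.1. Two consequences

**Lemma 4.1.** *Let $\Pi$ be the orthogonal projection onto $V$. Suppose that $\psi\in L^2_{\rm loc}(\Omega_T)$ and $\gamma\in L^2_{\rm loc}(\Omega_T;V)$ satisfy*

$$
-\psi_t-\psi_{xx}=\mathbf e\cdot\gamma,\qquad \gamma_t-\gamma_{xx}=-\psi\,\Pi\mathbf a,\qquad\psi=0\ \text{ in }\mathcal O\times(0,T).\tag{4.2}
$$

*Then $\psi=0$ and $\gamma=0$.*

*Proof.* In $\mathcal O\times(0,T)$, the function $\gamma$ solves the heat equation, so it is analytic in $x$. The first equation gives $e_k\cdot\gamma=0$ on $\omega_k$, hence on $\mathcal O$. Since the $e_k$ span $V$, we get $\gamma=0$ in $\mathcal O\times(0,T)$.

Take $I=\Omega$, $\omega\Subset\mathcal O$ and $0<t'<t''<T$. Let $\theta\in C_c^\infty(\Omega)$ equal $1$ on $\{\eta\ge\varepsilon\}$. By interior regularity, (4.1) applies to $\theta\psi$ and $\theta\gamma$. Absorbing the coupling terms, we find

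$$
s^3\iint e^{-2s\sigma}\theta^2(|\psi|^2+|\gamma|^2)\le Ce^{-2s\sigma_*},\qquad \sigma_*=\min_{\{\eta\le\varepsilon\}}\sigma,
$$

with $C$ independent of $s$. Letting $s\to\infty$, we see that $\psi$ and $\gamma$ vanish where $\sigma<\sigma_*$. This set is a neighbourhood of $\{\eta>\varepsilon\}\times\{(t'+t'')/2\}$. The parameters $\varepsilon,t',t''$ are arbitrary, so the lemma follows. ∎

The next proof combines the matching weights of [2, 5] with the fictitious control method [14]. Let $Q'=(0,\ell_1)\times(T/4,T)$.

**Lemma 4.2.** *There is $S>0$ such that the following holds with $\rho=e^{S/(T-t)}$. Let $F_1:Q'\to\mathbb R$ and $F_2:Q'\to V$ vanish for $t<T/2$, with $\rho F_1,\rho F_2\in L^2$. Then*

$$
z_t-z_{xx}+\mathbf a\cdot\varphi=f\mathbf 1_{\mathcal O}+F_1,\qquad-\varphi_t-\varphi_{xx}=z\,\mathbf e+F_2\qquad\text{in }Q'
$$

*has a strong solution $(z,\varphi,f)$ with $z=0$ and $\varphi=0$ on all of $\partial Q'$. This solution depends linearly on $(F_1,F_2)$, and*

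$$
\|\rho^{4/5}z\|_{X}+\|f\|\le C(\|\rho F_1\|+\|\rho F_2\|).
$$

*Proof.* After shrinking the $\omega_k$, choose intervals $\omega_k'\Subset\omega_k\Subset\mathcal O'\Subset\mathcal O$. Choose functions $\eta_k$ on $[0,\ell_1]$ as above, each with a single critical point in $\omega'_k$, and all equal outside $\mathcal O'$. Fix a large $\lambda$ with $e^{-\lambda}\le1/20$. Let $\sigma_k,\xi_k$ be the corresponding weights on $Q'$.

*One equation.* Let $L=\pm\partial_t-\partial_x^2$, and let $0\le\zeta_k\in C_c^\infty(\omega_k)$ equal $1$ on $\omega_k'$. Complete the smooth functions on $\overline{Q'}$ that vanish on the lateral boundary with respect to the scalar product

$$
\iint e^{-2s\sigma_k}\big(L^*\psi\,L^*\psi'+\zeta_k(s\xi_k)^3\psi\psi'\big).
$$

If $e^{s\sigma_k}F\in L^2$, then (4.1) shows that $\psi'\mapsto\iint F\psi'$ is continuous. Let $\psi$ represent it, and put

$$
u=e^{-2s\sigma_k}L^*\psi,\qquad q=-\zeta_ke^{-2s\sigma_k}(s\xi_k)^3\psi .
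$$

Then $\iint uL^*\psi'=\iint(F+q)\psi'$ for all $\psi'$, with no condition at the end times. Hence $Lu=F+q$ and $u=0$ on $\partial Q'$. By (4.1),

$$
\|e^{s\sigma_k}u\|\le Cs^{-3/2}\|e^{s\sigma_k}F\|,\qquad
\big\|\xi_k^{-6}e^{s\sigma_k}(|q|+|q_t|+|q_{xx}|)\big\|\le C_s\|e^{s\sigma_k}F\|.\tag{4.3}
$$

*The system.* Write $\mathbf e=\sum_k\alpha_k(x)e_k$ and $F_2=\sum_kF_{2,k}e_k$. Let $\theta$ be smooth, with $\theta=0$ on $\mathcal O'$ and $1-\theta\in C_c^\infty(\mathcal O)$. We apply the preceding linear construction to

$$
(\partial_t-\partial_x^2)u_0=F_1-\mathbf 1_{\mathcal O^c}\sum_{k=1}^K(\mathbf a\cdot e_k)u_k+q_0,
$$
$$
(-\partial_t-\partial_x^2)u_k=F_{2,k}+\alpha_k\theta u_0+q_k\qquad(1\le k\le K).
$$

We use the weight $\sigma_1$ for $u_0$ and the weight $\sigma_k$ for $u_k$. The coupling terms are supported outside $\mathcal O'$, where the weights agree. By (4.3), the system is solved by a contraction once $s$ is fixed large enough.

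Put $z=\theta u_0+\sum_{k\ge1}q_k$ and $\varphi=\sum_{k\ge1}u_ke_k$. Since $q_ke_k=q_k\mathbf e$, the equation for $\varphi$ holds. The equation for $z$ holds outside $\mathcal O$, and inside $\mathcal O$ it defines $f$.

Finally, let $S=4se^{4\lambda}/(3T)$. Then $e^{s\sigma_k}\le C\rho$ for $t>T/2$, and $e^{s\sigma_k}\ge\rho^{19/20}$ in $Q'$. The estimate follows from (4.3) and from the heat equation satisfied by $\rho^{4/5}u_0$. ∎

This lemma fixes the number $S$ of Theorem 1.1.

### 4.2. Controllability of the linearized system

Fix a reference trajectory given by Lemma 3.1. For $U=(z,\Gamma,f)$, define

$$
\mathcal LU=\big(z_t-z_{xx}+\mathbf a\cdot\mathcal A_{\bar\ell}\Gamma-f\mathbf 1_{\mathcal O},\ \ \Gamma-z\,\mathbf e\big),\qquad
(\mathcal TU)(t)=-\frac1\beta\int_0^tz_x(\bar\ell(\tau),\tau)\,d\tau .
$$

We use the Hilbert spaces

$$
\mathcal Y=\rho^{-1}\big(L^2(Q_{\bar\ell})\times L^2(\Omega_T;V)\big),\qquad \mathcal E=\{r\in H^1_0(0,T):\rho^{4/5}r'\in L^2\}.
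$$

Let $\mathcal X$ consist of the triples $U$ such that

$$
\rho^{4/5}z\in X_0(Q_{\bar\ell}),\quad\rho^{4/5}\Gamma\in L^2(\Omega_T;V),\quad f\in L^2(\mathcal O\times(0,T)),\quad\mathcal LU\in\mathcal Y,\quad(\mathcal TU)(T)=0.
$$

It is complete for the graph norm, which is equivalent to a Hilbert norm. The operator $\mathcal T:\mathcal X\to\mathcal E$ is compact, by the compactness of the trace applied to $\rho^{4/5}z$.

Let $\mathcal D\subset\ker\mathcal T$ be the space of triples $(z,-\varphi_t-\varphi_{xx},f)$ with $z\in C_c^\infty(\Omega_T)$, $\varphi\in C^\infty_c(\Omega_T;V)$ and $f\in C_c^\infty(\mathcal O\times(0,T))$.

**Proposition 4.3.**

*(a) $\mathcal L(\mathcal D)$ is dense in the subspace of $\mathcal Y$ formed by the pairs supported in $\overline{\Omega_T}$.*

*(b) For each $\varepsilon>0$, the operator $\mathcal L:\mathcal X\to\mathcal Y$ has a bounded right inverse $\mathcal S$ with $\|\mathcal T\mathcal S\|\le\varepsilon$.*

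*Proof.* By (A3), a pair $(\psi,\gamma)$ that annihilates $\mathcal L(\mathcal D)$ satisfies (4.2). By Lemma 4.1 it vanishes in $\Omega_T$, which proves (a).

Suppose that the pair also annihilates $\mathcal L(z,0,0)$ for all $z\in C_c^\infty(Q_{\bar\ell})$. Then $\psi$ solves the backward heat equation for $b_0<x<\bar\ell(t)$. It is analytic in $x$ there, so it vanishes. Thus $\mathcal L(\ker\mathcal T)$ is dense in $\mathcal Y$.

Next we show that the range of $\mathcal L$ has finite codimension. For this we may ignore the scalar constraint $(\mathcal TU)(T)=0$. Split $(F_1,F_2)\in\mathcal Y$ at $t=T/2$.

- For the later part, take $z$ and $f$ from Lemma 4.2, extended by zero, and put $\Gamma=z\mathbf e+F_2$. By (A2), the only error is the term $\mathbf a\cdot\mathcal A_{\bar\ell}\Gamma$ for $t<T/4$.
- For the earlier part, let $z^0\in X_0(Q_{\bar\ell})$ solve $z^0_t-z^0_{xx}=F_1$. Take $U=(\zeta z^0,F_2,0)$, where $\zeta(t)$ is smooth, equals $1$ for $t\le T/2$ and vanishes for $t\ge3T/4$. The error is $(\zeta'z^0+\mathbf a\cdot\mathcal A_{\bar\ell}F_2,\,-\zeta z^0\mathbf e)$.

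These errors vanish for $t>3T/4$. They depend compactly on $(F_1,F_2)$, because $X(Q_{\bar\ell})$ embeds compactly in $L^2$. By the Fredholm alternative, the range has finite codimension. It is therefore closed. As it is also dense, $\mathcal L$ is onto and has a bounded right inverse $\mathcal S_0$.

Given $U\in\mathcal X$, choose $U_n\in\ker\mathcal T$ with $\mathcal LU_n\to\mathcal LU$. The elements $U-U_n-\mathcal S_0\mathcal L(U-U_n)$ lie in $\ker\mathcal L$, and their images under $\mathcal T$ tend to $\mathcal TU$. Hence $\mathcal T(\ker\mathcal L)$ is dense in $\mathcal T(\mathcal X)$.

The compact operator $\mathcal T\mathcal S_0$ is therefore within $\varepsilon$ of its orthogonal projection onto some finite-dimensional subspace of $\mathcal T(\ker\mathcal L)$. This projection has the form $\mathcal T\mathcal K$ with $\mathcal K:\mathcal Y\to\ker\mathcal L$ bounded. Take $\mathcal S=\mathcal S_0-\mathcal K$. ∎

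## 5. Solving the multi-objective Stefan problem

### 5.1. Controllability of the nonlinear optimality system

**Proposition 5.1.** *Fix a reference trajectory. Let $\rho\,\mathbf g$ and $\rho\bar\Gamma$ belong to $L^2(\Omega_T)^N$, and suppose that $\bar\Gamma+\mathbf g$ takes values in $V$. For every $\varepsilon>0$ there are controls $f,v$ whose state satisfies (1.3), (1.6), (3.1) and the following.*

*(i) $\|\ell'-\bar\ell'\|\le\varepsilon$.*

*(ii) $\Gamma^y=\bar\Gamma+\Gamma-\varphi_t-\varphi_{xx}$, with $\|\Gamma\|\le\varepsilon$ and $\varphi\in C_c^\infty(\Omega_T;V)$.*

*(iii) For some $z^c\in C^\infty_c(\Omega_T)$, the pair $(y-z^c,\ell)$ is a state whose right-hand side is within $\varepsilon$ of $\bar F$.*

*Proof.* We look for $U=(z,\Gamma,f^1)\in\mathcal X$ and $U^c=(z^c,-\varphi_t-\varphi_{xx},f^c)\in\mathcal D$. Put $r=\mathcal TU$, $\ell=\bar\ell+r$ and $f=f^1+f^c$. Let $y$ be the function on $Q_\ell$ whose pull-back to $Q_{\bar\ell}$ is $\bar y+z+z^c$. The initial and boundary conditions, the Stefan condition and (1.3) then hold by construction. Define $v$ by (1.6).

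We have $\mathcal B^-(r)z^c=0$. Using (A3), the state equation and the identity in (ii) are together equivalent to

$$
\mathcal LU+\mathcal N(\mathcal TU,U)=\mathbf F-\mathcal LU^c,\tag{5.1}
$$

where

$$
\mathcal N(r,U)=\Big(\mathcal B^-(r)(\bar y+z)+\mathbf a\cdot(\mathcal A_{\bar\ell+r}-\mathcal A_{\bar\ell})(\bar\Gamma+\Gamma),\ 0\Big),
$$
$$
\mathbf F=\big(-\bar F-\mathbf a\cdot\mathcal A_{\bar\ell}\bar\Gamma,\ \ \bar y\,\mathbf e-\mathbf g-\bar\Gamma\big).
$$

By (A1) and the hypotheses, $\mathbf F$ belongs to $\mathcal Y$ and is supported in $\overline{\Omega_T}$. Note that $U^c$, which may be very large, does not appear in $\mathcal N$.

Let $\|U\|_{\mathcal X},\|\tilde U\|_{\mathcal X}\le1$, and let $r,\tilde r$ be small in $\mathcal E$. In (2.1) and (A4), each of the two factors decays like $\rho(t)^{-4/5}$ on $(t,T)$. Hence

$$
\|\mathcal N(r,U)-\mathcal N(\tilde r,\tilde U)\|_{(t)}\le C\rho(t)^{-8/5}\big(\|r-\tilde r\|_{\mathcal E}+\|\tilde r\|_{\mathcal E}\|U-\tilde U\|_{\mathcal X}\big).
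$$

The identity $\|\rho F\|^2=\rho(0)^2\|F\|^2+\int_0^T(\rho^2)'\|F\|_{(t)}^2\,dt$ then gives

$$
\|\mathcal N(r,U)-\mathcal N(\tilde r,\tilde U)\|_{\mathcal Y}\le C_1\big(\|r-\tilde r\|_{\mathcal E}+\|\tilde r\|_{\mathcal E}\|U-\tilde U\|_{\mathcal X}\big).
$$

By Proposition 4.3(b), choose $\mathcal S$ with $\|\mathcal T\mathcal S\|\le1/(4C_1)$. Let $\delta\le1/\|\mathcal S\|$ be small. By Proposition 4.3(a), choose $U^c$ with $\|\mathbf F-\mathcal LU^c\|_{\mathcal Y}\le\delta/2$. Since $\mathcal N(0,0)=0$, the map

$$
\mathbf G\longmapsto\mathbf F-\mathcal LU^c-\mathcal N(\mathcal T\mathcal S\mathbf G,\mathcal S\mathbf G)
$$

sends the closed ball of radius $\delta$ in $\mathcal Y$ into itself and has Lipschitz constant at most $1/2$. Its fixed point gives a solution $U=\mathcal S\mathbf G$ of (5.1), with $\|U\|_{\mathcal X}\le\delta\|\mathcal S\|$.

For small $\delta$ we obtain (i) and (ii). The change of variables is a translation for $x\ge b'$, and $z$ is uniformly small, so (3.1) holds. Finally, the right-hand side of $y-z^c$ is $\bar F+(z_t-z_{xx})\mathbf 1_\Omega$, which gives (iii). ∎

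### 5.2. Proof of Theorem 1.1

**Choice of the adjoint states.** Take $H>B+2\sqrt S$. On $[0,B]\times[0,T]$ define

$$
p(x,t)=E(x-\ell_1-H,T-t)-E(x-\ell_1+H,T-t),\qquad\Theta^0=-\int_t^Tp\,d\tau .
$$

The function $\Theta^0$ is a smooth solution of the backward heat equation. It vanishes at $t=T$ and at $x=\ell_1$, and all its derivatives are $O(\rho^{-1})$. The positive pole lies to the right of $[0,B]$ and the negative pole lies to the left. Therefore

$$
\nu(t):=\min_{0\le x\le B}p_x(x,t)>0\qquad\text{for }t<T.
$$

Let $\kappa_0$ be smooth, equal to $0$ near $0$ and to $1$ on $[b_0,\infty)$. Put

$$
\Gamma^0=-(\partial_t+\partial_x^2)(\kappa_0\Theta^0),\qquad c=e_1+\dots+e_K,\qquad\mathbf g^\perp=\mathbf g-\Pi\mathbf g .
$$

Each component $c_i$ is at least $1$. Otherwise the $i$-th coordinate would vanish on $V$, and (G) would force $\mathcal O_{i,d}=\emptyset$. We apply Proposition 5.1 with

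$$
\bar\Gamma=M\,\Gamma^0c-\mathbf g^\perp .
$$

The parameters $M\ge0$, $t_1$ and $\varepsilon$ will be chosen in this order.

**Estimate of $\Lambda$.** Fix $i$. Let $\Lambda$ be the function of Lemma 2.3 for the curve $\ell$, the source $\bar\Gamma_i+\Gamma_i$, and $\Theta=Mc_i\Theta^0$. We claim that

$$
\Lambda(t)\le C\|\mathbf g^\perp\|+\frac{L_M}{t}\mathbf 1_{(0,t_1)}(t)+\Lambda_\varepsilon(t).\tag{5.2}
$$

Here $C$ is structural and $L_M$ is independent of $t_1$ and $\varepsilon$. Moreover $\|\Lambda_\varepsilon\|\to0$ as $\varepsilon\to0$, for fixed $M$ and $t_1$.

First consider the curve $\bar\ell$ and any source $\Gamma'$. Fix $t>0$ and let $k=\max(1,\sup_{(t,T)}|\bar\ell'|)$. The function $1-e^{-k(\bar\ell(\tau)-x)}$ is a supersolution of the backward heat equation for $\tau\ge t$. At $x=b'$ it is bounded below by a positive structural constant. The function $\partial_t\mathcal A_{\bar\ell}\Gamma'$ vanishes on the interface and at time $T$, for $x\ge b'$. By (A1) and the maximum principle,

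$$
|\partial_t\mathcal A_{\bar\ell}\Gamma'(x,t)|\le Ck\|\Gamma'\|\,(\bar\ell(t)-x)\qquad\text{for }b'\le x\le\bar\ell(t).\tag{5.3}
$$

Let $\bar\pi$ and $\bar n$ be the functions of Lemma 2.3 for $\bar\ell$, $\bar\Gamma_i$ and $\Theta$.

- For $t>t_1$, (A2) gives $\mathcal A_{\bar\ell}\Gamma^0=\kappa_0\Theta^0$. Thus $\bar n=0$ and $\bar\pi=-\partial_t\mathcal A_{\bar\ell}\mathbf g_i^\perp$ for $x\ge b'$. We apply (5.3) with $k=1$.
- For $t<t_1$, we apply (5.3) to $\bar\Gamma_i$ with $k\le C/t$. We also use the smoothness of $\Theta$ and the bound $|\bar\ell'|\le C_0/t$.

This shows that the first two terms of (5.2) bound the corresponding quantity for the reference, even with the supremum taken over $b'\le x<\bar\ell(t)$.

For the actual curve $\ell=\bar\ell+r$ and for $b'\le x\le\bar\ell(t)$, we have

$$
\pi(x+r,t)=\Phi^0_t(x+r,t)+P_r(x,t)-\Theta_t(x+r,t).
$$

By (A4) and Proposition 5.1(i)–(ii), the $x$-derivative of this function tends to $\bar\pi_x$ in $L^2_tL^\infty_x$ as $\varepsilon\to0$. Also $n'\to\bar n'$ in $L^2$. This proves (5.2).

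**The Nash inequality.** Let $w\in L^2(\Omega_T)$ be any perturbation of the right-hand side for which a state exists. By Proposition 3.2, $|h(t)|\le Ct\|w\|$. Since $\Theta_{tx}\ge M\nu$,

$$
\iint\chi(\Theta_t-n)\ge\frac M2\int_0^T\nu h^2\,dt .
$$

By (2.7), $R(\Gamma_i^y)=R(\bar\Gamma_i+\Gamma_i)$. Lemma 2.3 and Young's inequality now give

$$
R(\Gamma_i^y)\ge\frac{\beta M}2\int_0^T\nu h^2\,dt-\frac{\mu_i}8\|w\|^2-\frac C{\mu_i}\int_0^T\Lambda^2h^2\,dt .
$$

We insert (5.2) and use $|h(t)|\le Ct\|w\|$ again. The result is

$$
R(\Gamma^y_i)\ge-\bigg[\frac{\mu_i}8+C\int_0^T\Big(\frac C{\mu_i}\|\mathbf g^\perp\|^2-\frac{\beta M}2\nu\Big)_+dt+\frac C{\mu_i}L_M^2t_1+\frac C{\mu_i}\|\Lambda_\varepsilon\|^2\bigg]\|w\|^2,
$$

with structural constants $C$.

Since $\nu>0$ on $[0,T)$, the integral tends to zero as $M\to\infty$, by dominated convergence. We choose $M$, then $t_1$, then $\varepsilon$, so that each of the last three terms in the bracket is at most $\mu_i/24$ for every $i$. Then

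$$
R(\Gamma_i^y)\ge-\frac{\mu_i}4\|w\|^2 .
$$

Take $w=w_i=\hat v_i-v_i$. The first term on the right of (2.8) vanishes by (1.6), and (1.4) follows. If the deviation has no state, (1.4) is trivial. ∎

### 5.3. Proof of Theorem 1.2

Here $\mathbf g^\perp=0$. In the preceding proof we may take $M=0$, $\bar\Gamma=0$ and $L_M=0$, and keep $t_1$ fixed. Then $\|\Lambda\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 2.3, Proposition 3.2 and (2.6) give

$$
|R(\Gamma_i^y)|\le\|w\|^2,\qquad\|Z\|_{L^2(\Omega_T)}\le C\|w\|\tag{5.4}
$$

for every perturbation $w$ that has a state.

Let $\hat v$ be any Nash equilibrium for the same $f$. Put $w_i=\hat v_i-v_i$ and $W^2=\sum_i\|w_i\|^2$. Subtract the conditions (1.6) for $v$ and for $\hat v$. The terms containing $\varphi$ cancel by (A3), so

$$
\mu_iw_i=-\mathcal A_{\hat\ell}(Z\mathbf 1_{\mathcal O_{i,d}})-(\mathcal A_{\hat\ell}-\mathcal A_\ell)\Gamma_i\qquad\text{in }\mathcal O_i\times(0,T).
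$$

The bound (A1) is uniform in the curve. With (5.4) it gives $\mu_i\|w_i\|\le C(W+\varepsilon)$. If $\mu_0$ is a large structural constant, it follows that $W\le\varepsilon$.

By Lemma 2.2, every right-hand side in some ball around $\bar F$ has a state. This ball does not depend on $\varepsilon$, and adding $z^c$ to a state gives a state. By Proposition 5.1(iii), the profile $(v_i,\hat v_{-i})$ therefore has a state when $\varepsilon$ is small.

Since $\hat v$ is an equilibrium, $J_i(f;\hat v)\le J_i(f;v_i,\hat v_{-i})$. Expand both sides around $v$ using (2.8). By (1.6), the two linear terms are both equal to $\iint(w-w_i)\mathcal A_\ell\Gamma^y_i$. By (5.4), what remains is

$$
\mu_i\|w_i\|^2\le CW^2 .
$$

Summing over $i$, we get $W=0$ once $\mu_0$ exceeds a structural constant. ∎

## 6. Comments and Conclusions

- The proof uses that the nonlinearity of (1.1) is located at the interface. The large part of the leader's action is compactly supported in $\Omega_T$, so it enters neither $\mathcal N$ nor $R$. It would be interesting to know whether the method extends to nonlinearities in the bulk, such as the quasilinear Stefan problem proposed in [5].
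- The leader is obtained by a density argument, and we give no bound on its cost. As in [5, 12], no sign constraint is imposed on the temperature. The numbers $\ell^*$ and $B$ are arbitrary, but the leader depends on them.
- For $N\ge2$, we do not prove uniqueness of the equilibrium outside the hypotheses of Theorem 1.2. We also do not know whether (G) is necessary for Theorem 1.1.

## Appendix A. Proof of Lemma 2.2

Let two states have the same right-hand side, so that $w=0$. As long as $|Z|\le\beta/2$ on the gap, Lemma 2.1 gives $h=0$, and then $Z=0$ on the gap. By continuity, $h=0$ on $[0,T]$. Uniqueness for the Dirichlet problem gives $\hat y=y$.

Now let $(y,\ell)$ be a state. We look for a nearby state with interface $\ell+r$ and pull-back $y+z$, where $z\in X_0(Q_\ell)$ and $r=-\beta^{-1}\int_0^tz_x(\ell(\tau),\tau)\,d\tau$. The equation is

$$
z_t-z_{xx}+\mathcal B^-(r)(y+z)=w .
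$$

Its left side is a $C^1$ function of $z$ near $0$, with values in $L^2(Q_\ell)$. The derivative at $0$ is the heat operator plus a term that is linear in $r$, and hence compact in $z$.

This derivative is injective. Indeed, suppose that an element $z$ of its kernel vanishes up to time $t$. On $(t,t+\tau)$ we then have $\|z\|_X\le C'\|r'\|\le C''\tau^{1/4}\|z\|_X$, with constants independent of $t$. So $z$ vanishes on an interval of fixed length beyond $t$, and we iterate.

By the Fredholm alternative the derivative is an isomorphism. The inverse function theorem completes the proof. ∎

## Appendix B. Proof of Lemma 3.1

**The uncontrolled solution.** We use Angenent's parameter argument [1]. In the variables $U(x,t)=y(x\ell(t),t)$ and $q=\ell^2$, the uncontrolled problem is the case $\lambda=1$ of

$$
U_t=\frac\lambda q\Big(U_{xx}-\frac x\beta U_x(1,t)U_x\Big),\qquad q(t)=\ell_0^2-\frac{2\lambda}\beta\int_0^tU_x(1,\tau)\,d\tau ,
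$$

with Dirichlet conditions on $(0,1)$ and $U(x,0)=y_0(\ell_0x)$.

Let $\lambda\in\mathbb C$ with $|\lambda-1|\le1/2$. The operators $\partial_t-\lambda\ell_0^{-2}\partial_x^2$ satisfy the $X$-estimate uniformly in $\lambda$. On an interval $(0,t_0)$,

$$
\|U_x(1,\cdot)\|\le Ct_0^{1/4}\|U\|_X,\qquad\|q-\ell_0^2\|_\infty\le Ct_0^{3/4}\|U\|_X .
$$

For $t_0$ small, depending on $y_0$, the problem is therefore solved by a contraction, uniformly in $\lambda$, and $|q_\lambda-\ell_0^2|\le\ell_0^2/2$. The iterates are holomorphic in $\lambda$, and so is their limit.

Let $(y^0,\ell^0)$ be the solution for $\lambda=1$. We shrink $t_0$ so that $\ell^*<\ell^0<B$. By uniqueness, $\ell^0(\lambda t)=\sqrt{q_\lambda(t)}$ for real $\lambda\in[1/2,1]$. Thus $\ell^0$ is analytic on $(0,t_0)$, and Cauchy's inequalities give

$$
|\partial_t^n\ell^0(t)|\le2B\,n!\,(2/t)^n .
$$

**The reference trajectory.** Fix a function $\zeta:\mathbb R\to[0,1]$ of Gevrey class $3/2$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $t_1<\min(t_0,T/4)$, put

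$$
\bar\ell=\ell_1+\zeta(t/t_1)(\ell^0-\ell_1).
$$

Then $\bar\ell\in\mathcal F$. Leibniz's rule gives $|\bar\ell^{(n)}(t)|\le n!^{3/2}(C_0/t)^n$ for $n\ge1$, with a structural $C_0$.

As in the flatness method [8, 6], we recover the temperature from the interface. We use Stefan's series (see [15]):

$$
y^S(x,t)=\beta\sum_{n\ge1}\frac{\partial_t^n(d^{2n})}{(2n)!},\qquad d=x-\bar\ell(t).
$$

The multinomial Leibniz expansion of $\partial_t^n(d^{2n})$ has at most $8^n$ terms. In each of them at least $n$ factors are not differentiated. For $R_0\ge1$ and complex $x$ with $|d|\le R_0$, we therefore have

$$
\frac{|\partial_t^n(d^{2n})|}{(2n)!}\le\frac{n!^{3/2}}{(2n)!}\Big(\frac{8C_0R_0|d|}t\Big)^n\le\frac1{\sqrt{n!}}\Big(\frac{8C_0R_0|d|}t\Big)^n .
$$

The series converges locally uniformly in $\mathbb C\times(0,T]$. With a small structural $c_0$, it satisfies $|y^S|\le\beta/16$ for $|d|\le2c_0t$.

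The second $x$-derivative of the term of index $n+1$ is the $t$-derivative of the term of index $n$. The first term is $-2\beta\bar\ell'd/2!=-\beta\bar\ell'd$, and the others are $O(d^2)$. Hence $y^S$ solves the heat equation and satisfies both conditions on the interface. It vanishes for $t\ge t_1$.

For $0<t<t_1/2$, the function $y^S-y^0$ has zero Cauchy data on the interface. Its extension by zero to the right solves the heat equation, so it is analytic in $x$ and vanishes identically. With $\kappa_0$ as in Section 5.2, define

$$
\bar y=\kappa_0\,y^S+(1-\kappa_0)\,\zeta(t/t_1)\,y^0 .
$$

This function equals $y^0$ for $t\le t_1/2$, equals $y^S$ for $x\ge b_0$, and vanishes for $t\ge t_1$. It has all the required properties. ∎

## References

[1] S. B. Angenent, Nonlinear analytic semiflows, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

[2] F. D. Araruna, E. Fernández-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg–Nash exact control of linear parabolic equations, *Systems Control Lett.* 104 (2017).

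[3] F. D. Araruna, E. Fernández-Cara, M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015).

[4] J. A. Bárcena-Petisco, E. Fernández-Cara, D. A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem, *J. Differential Equations* 376 (2023).

[5] T. C. A. de Carvalho, S. Silva, G. R. de Sousa-Neto, F. de B. Vieira, Stackelberg–Nash controllability for a multi-objective Stefan problem, arXiv:2605.00999 (2026).

[6] B. Colle, J. Lohéac, T. Takahashi, Controllability of the Stefan problem by the flatness approach, *Systems Control Lett.* 174 (2023).

[7] J. I. Díaz, J.-L. Lions, On the approximate controllability of Stackelberg–Nash strategies, in *Ocean Circulation and Pollution Control*, Springer, 2004.

[8] W. B. Dunbar, N. Petit, P. Rouchon, P. Martin, Motion planning for a nonlinear Stefan problem, *ESAIM Control Optim. Calc. Var.* 9 (2003).

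[9] G. Duvaut, Résolution d'un problème de Stefan, *C. R. Acad. Sci. Paris Sér. A* 276 (1973).

[10] S. Ervedoza, P. Lissy, Y. Privat, Insensitizing control for the heat equation with respect to domain variations, arXiv:2012.14327.

[11] E. Fernández-Cara, S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, *SIAM J. Control Optim.* 45 (2006).

[12] E. Fernández-Cara, J. Límaco, S. B. de Menezes, On the controllability of a free-boundary problem for the 1D heat equation, *Systems Control Lett.* 87 (2016).

[13] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[14] M. González-Burgos, R. Pérez-García, Controllability results for some nonlinear coupled parabolic systems by one control force, *Asymptot. Anal.* 46 (2006).

[15] C. D. Hill, Parabolic equations in one space variable and the non-characteristic Cauchy problem, *Comm. Pure Appl. Math.* 20 (1967).

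[16] J. Límaco, J. C. Barreira, S. Silva, L. P. Yapu, Hierarchical null controllability of a degenerate parabolic equation with nonlocal coefficient, *Nonlinear Anal. Real World Appl.* 89 (2026).

[17] J.-L. Lions, Some remarks on Stackelberg's optimization, *Math. Models Methods Appl. Sci.* 4 (1994).

[18] C. Loli, G. J. Bautista, J. Límaco, R. Lobosco, D. Nina-Huaman, L. P. Yapu, Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system, arXiv:2608.24379 (2026).
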